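\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage{amsmath,amsfonts,amssymb,stmaryrd}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lsp}{\mathcal{L}}
\newcommand{\Gr}{\mathbf{G}}
\newcommand{\po}{\mathcal{P}_{\Omega}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\irange}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\trace}{tr}

\begin{document}

\title{Asymptotically sharp sampling thresholds and local convergence factors for tensor completion via polyadic decomposition of growing rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Sampling thresholds and convergence factors}{}
\maketitle

\begin{abstract}
We study which sets of entries determine a polyadic decomposition of order $k\geq3$, and how fast Riemannian preconditioned gradient descent recovers it. For a fixed sampling pattern, let $\tau$ be the largest number of disjoint subpatterns that each determine a generic rank-one tensor up to finitely many choices. Assume that the number of samples sharing any two indices is smaller than $\tau$ by a polylogarithmic factor. We prove that the largest rank at which a generic decomposition is finitely determined is $(1-o(1))\tau$, and we characterize uniqueness below this threshold. The proof rests on a sharp singular value bound for the sampled Jacobian at factors with random signs. For uniform sampling of cubical tensors with isotropic random factors and at least polylogarithmic rank, the extreme singular values tend to $1\pm\sqrt\rho$, where $\rho<1$ is the ratio of parameters to samples. If also the sampling rate tends to zero, then at the true rank, with no regularization and negligible damping, the metric of Dong, Gao, Guan and Glineur gives the Hessian the limiting condition number $k(k-1+\rho)/((k-1)(1-\sqrt\rho)^2)$. With a constant stepsize, their method therefore converges locally at a dimension-free rate for every oversampling ratio above one.
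\end{abstract}

\section{Introduction}\label{sec:intro}
A polyadic decomposition writes an $m_1\times\dots\times m_k$ tensor as a sum of $R$ rank-one terms. Each term has $q=m_1+\dots+m_k-k+1$ degrees of freedom. Hence a set $\Omega$ of observed entries can determine the terms only if $|\Omega|\geq Rq$.

Dong, Gao, Guan and Glineur~\cite{dong} fit the terms to the observed entries by gradient descent in a preconditioned metric. They obtain the metric from the Hessian by keeping the blocks that belong to a single mode and by averaging over $\Omega$. The method is fast in their experiments, and they prove convergence to a stationary point at a rate that depends on an unspecified {\L}ojasiewicz exponent. Since their metric does not see $\Omega$, two questions arise. For which $\Omega$ is the Hessian nondegenerate? And how well does the averaged metric approximate it when the samples barely outnumber the parameters? In this paper, we answer both questions asymptotically for ranks that are at least polylogarithmic in the dimensions, under the assumptions listed below.

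\paragraph{Related work}
Polynomial-time guarantees for $n\times n\times n$ tensors use at least of the order of $n^{3/2}$ samples~\cite{cai,liu,kivva}. These results are global, and they do not address the parameter count. The usual route to local conditioning is matrix concentration on the tangent space~\cite{candes,tropp12}. It requires oversampling by a logarithmic factor.

Hamaguchi and Tanigawa~\cite{ht} proved that $(1+o(1))n\log n$ uniformly random entries determine a generic cubical tensor of \emph{constant} rank. For \emph{fully observed} cubical tensors, Abo, Ottaviani and Peterson~\cite{aop} showed that the parameter count is asymptotically correct. Breiding and Vannieuwenhoven~\cite{bv} identified the condition number of a decomposition with the inverse of the smallest singular value of its Jacobian.

For deterministic patterns, rank one is well understood~\cite{kahle}. Higher ranks have been studied through counting conditions~\cite{aw} and as a rigidity problem for hypergraphs~\cite{cmnt}, and their characterization is described in~\cite{ht} as a much harder question. Mohammadi, Sidman and Theran~\cite{mst} ask, for general varieties, when the matroid of a secant variety is the union of copies of the rank-one matroid. One direction of this comparison is standard. Our first result is an asymptotic converse for the spanning sets of tensor completion.

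Our main probabilistic argument follows a matrix process as the terms are added one at a time. This idea comes from the barrier method~\cite{bss,sv,ct} and from the method of characteristics in random matrix theory~\cite{vsw}. Here each summand is a projector of large rank, and the process is an explicit quadratic recursion rather than a resolvent. We also use the iterated Khintchine inequality of Haagerup and Pisier~\cite{hp} and the rescaling argument of Barthe and Forster~\cite{barthe,forster}. As in~\cite{ht}, we pass from finiteness to uniqueness by a theorem of Massarenti and Mella~\cite{mm}.

\paragraph{Contributions}
Let $k\geq3$. We reduce generic completion at rank $R$ to completion at rank one (Theorem~\ref{thm:pack}). Finite determination of the terms requires $R$ disjoint subpatterns that are each sufficient at rank one. We prove that $(1+o(1))R$ such subpatterns are enough. The pattern is deterministic. The only assumption is that the number of samples sharing two indices is smaller than the number of subpatterns by a polylogarithmic factor. In this range, and for $R\ge 2$, uniqueness is equivalent to two further conditions on the rank-one problem.

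The reduction is quantitative (Theorem~\ref{thm:cond}). Suppose that the terms are independent and identically distributed (i.i.d.) and have random signs. Under similar bounds on shared indices and on coherence, the sampled Jacobian, orthonormalized term by term, has its singular values between $1-\sqrt\rho-o(1)$ and $1+\sqrt\rho+o(1)$. Here $\rho<1$ is $R$ times the largest mean leverage score of the rank-one problem.

For uniform sampling of cubical tensors with isotropic factors, $\rho$ is the ratio of parameters to samples and both bounds are attained (Theorem~\ref{thm:spec}). This covers all ranks from polylogarithmic up to any fixed fraction below one of $n^k/q$. When the sampling rate tends to zero and the damping is negligible, we obtain the exact local convergence factor of the method of~\cite{dong} with the best constant stepsize (Corollary~\ref{cor:rate}).

The convergence results concern the unregularized problem at the true rank. They are local, and we do not estimate the size of the basin of attraction.

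\paragraph{Organization}
Section~\ref{sec:prelim} fixes the notation and the problem. Section~\ref{sec:cond} bounds the singular values for arbitrary patterns. Sections~\ref{sec:ident} and~\ref{sec:conv} apply the bound to identifiability and to convergence. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries and problem statement}\label{sec:prelim}
Throughout, $k\geq3$ is fixed and $\irange{n}=\{1,\dots,n\}$. A \emph{pattern} is a nonempty set $\Omega\subset\irange{m_1}\times\dots\times\irange{m_k}$, and $M=|\Omega|$. We regard the observed part $\po(\Z)$ of a tensor as a vector in $\reals^\Omega$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, $\preceq$ is the Loewner order, and $A^+$ is the pseudoinverse.

The tangent space to the manifold of rank-one tensors at $\T=u^{(1)}\circ\dots\circ u^{(k)}$ consists of the tensors $\sum_iu^{(1)}\circ\dots\circ\xi^{(i)}\circ\dots\circ u^{(k)}$ and has dimension $q$. If $\T$ has no zero entry, these are the tensors with entries $\T_x\,(f_1(x_1)+\dots+f_k(x_k))$, where $x=(x_1,\dots,x_k)$ and the functions $f_i$ are arbitrary.

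The \emph{incidence matrix} $B$ of $\Omega$ has one row for each $x\in\Omega$ and one column for each pair $(i,y)$ with $y\in\irange{m_i}$. Row $x$ has ones in the columns $(i,x_i)$ and zeros elsewhere. Let $\Lsp\subset\reals^\Omega$ be its column space. The observed parts of the tangent vectors at $\T$ then form the space $\Diag(\po\T)\Lsp$. For the full grid, the kernel of $B$ over any field consists of the constant functions $f_1,\dots,f_k$ with sum zero, so $B$ has rank $q$. We write $\rk S$ for the real rank of the rows indexed by $S\subset\Omega$.

\begin{definition}\label{def:pattern}
A \emph{basis} is a set $S\subset\Omega$ with $|S|=\rk S=q$. The \emph{packing number} $\tau(\Omega)$ is the largest number of disjoint bases. The \emph{codegree} $c(\Omega)$ is the largest number of elements of $\Omega$ with prescribed indices in two distinct modes. The pattern is \emph{connected} if no nonempty proper subset $S$ satisfies $\rk S+\rk(\Omega\setminus S)=\rk\Omega$.
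\end{definition}

The last equality holds exactly when multiplication by the indicator of $S$ maps $\Lsp$ into itself. By Edmonds' theorem~\cite{edmonds}, the packing number is computable in polynomial time and equals
\[
\tau(\Omega)=\min_{S\subset\Omega,\ \rk S<q}\left\lfloor\frac{|\Omega\setminus S|}{q-\rk S}\right\rfloor .
\]

We use the following known facts. In (P1) and (P2), the $Y_j$ are adapted symmetric $M\times M$ matrices and $\E_{j-1}$ is the conditional expectation given the past.
\begin{itemize}
\item[(P1)] If $\E_{j-1}Y_j=0$, $\|Y_j\|\leq b$ and $\sum_j\E_{j-1}Y_j^2\preceq\sigma^2I$, then some partial sum has norm at least $u$ with probability at most $2M\exp(-u^2/(2\sigma^2+2bu/3))$~\cite{tropp11}.
\item[(P2)] If $\log\E_{j-1}e^{Y_j}\preceq N_j$ with $N_j$ predictable, then $\trace\exp\sum_{j\leq t}(Y_j-N_j)$ is a supermartingale~\cite{tropp11}. Hence $\sum_{j\leq t}(Y_j-N_j)\preceq uI$ for all $t$, with probability at least $1-Me^{-u}$.
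\item[(P3)] Let $t$ be even and let $\|\cdot\|_t$ be the Schatten norm. For independent uniform signs $s_i$ and fixed matrices $C_i$,
$\E\|\sum_is_iC_i\|_t^t\leq t^{t/2}(\|\sum_iC_i\otimes\mathbf e_i\|_t^t+\|\sum_iC_i\otimes\mathbf e_i^T\|_t^t)$~\cite{buchholz}.
\item[(P4)] A vector-valued polynomial $h$ of degree at most $k$ in independent uniform signs satisfies $\E\|h\|^t\leq t^{kt/2}(\E\|h\|^2)^{t/2}$ for $t\geq2$. This is~\cite[Theorem~9.21]{odonnell} combined with Minkowski's inequality.
\item[(P5)] For $0<\rho<1$, the Marchenko--Pastur law $\nu_\rho$ has support $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. The equation for its Stieltjes transform~\cite{bs} can be written as
\[
\int\frac{y}{y-z(w)}\,d\nu_\rho(y)=w,\qquad z(w)=1+\rho-\rho w-\frac1w,\qquad 0<|w|<\rho^{-1/2}.
\]
\end{itemize}

\paragraph{Problem statement}
Consider the map
\[
\Psi_R(\T_1,\dots,\T_R)=\po(\T_1+\dots+\T_R)
\]
on $R$-tuples of real tensors of rank at most one. We say that $\Omega$ is \emph{finitely determining at rank $R$} if the fiber of $\Psi_R$ through a generic tuple is finite. It is \emph{uniquely determining at rank $R$} if this fiber contains only the permutations of the tuple. Generic means outside a proper algebraic subset. The first problem is to recognize these patterns.

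The second problem concerns the minimization of
\begin{equation}\label{eq:f}
f(U)=\frac1{2p}\big\|\po(\llbracket U^{(1)},\dots,U^{(k)}\rrbracket-\T^\star)\big\|^2,\qquad U^{(i)}\in\reals^{m_i\times R},
\end{equation}
where $p$ is the sampling rate and $\llbracket U^{(1)},\dots,U^{(k)}\rrbracket=\sum_jU^{(1)}_{:,j}\circ\dots\circ U^{(k)}_{:,j}$. The metric of~\cite{dong} is
\begin{equation}\label{eq:metric}
g_U(\xi,\xi)=\sum_{i=1}^k\trace\big(\xi^{(i)}(K_i^TK_i+\delta I)(\xi^{(i)})^T\big),
\end{equation}
where $K_i$ is the Khatri--Rao product of the $U^{(l)}$ with $l\neq i$, and $\delta$ is a damping parameter. We seek the extreme positive eigenvalues of the Hessian of $f$ in this metric at an exact decomposition of $\T^\star$.

\section{Conditioning of the sampled decomposition}\label{sec:cond}
The differential of $\Psi_R$ adds up $R$ vectors, one from each sampled tangent space. We first bound such sums for general random subspaces, and then check the hypotheses for tangent spaces.

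\subsection{An inequality for random subspaces}
Let $2\leq R\leq M$ and $L=\log M$. Let $P_1,\dots,P_R$ be i.i.d.\ random positive semidefinite $M\times M$ matrices, and let $\Pi_j$ be the orthogonal projector onto the range of $P_j$. We say that they have \emph{overlap at most $\Lambda$} if $\Lambda\geq R^{-1/2}$ and
\begin{equation}\label{eq:overlap}
\Prob(\|\Pi_1A\Pi_2\|>\Lambda)\leq M^{-10}\quad\text{for every deterministic $A$ with $\|A\|\leq1$.}
\end{equation}
The first lemma shows that fluctuations caused by earlier summands are almost invisible from a later subspace.

\begin{lemma}\label{lem:avg}
Assume that $R\,\E\Pi_1\preceq I$ and that the overlap is at most $\Lambda\leq L^{-1/2}$. Let $X_j$ be a fixed function of $P_j$ with $0\preceq X_j\preceq\Pi_j$, and put $\bar X_j=X_j-\E X_j$. Let $A_j,A_j'$ be functions of $P_1,\dots,P_{j-1}$ with norms at most one. With probability at least $1-6M^{-7}$, for all $t<i\leq R$,
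\[
\Big\|\sum_{j\leq t}\Pi_i\big(A_j\bar X_jA_j'^T+A_j'\bar X_jA_j^T\big)\Pi_i\Big\|\leq\zeta:=C_0\Lambda\sqrt L,
\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
By polarization with $(A_j\pm A_j')/2$, it suffices to treat two sums in which $A_j'=A_j$. Fix $i$, include $P_i$ in the initial $\sigma$-field, and put $Y_j=\Pi_iA_jX_jA_j^T\Pi_i$ for $j<i$. Then $0\preceq Y_j\preceq I$ and $\E_{j-1}Y_j\preceq I/R$. Moreover, $\|Y_j\|\leq\|\Pi_iA_j\Pi_j\|^2$, and $A_j$ is independent of $(P_i,P_j)$. Thus $\Prob(\|Y_j\|>\Lambda^2)\leq M^{-10}$.

Let $\hat Y_j$ equal $Y_j$ if $\|Y_j\|\leq\Lambda^2$, and zero otherwise. All the $\hat Y_j$ equal $Y_j$ except with probability $M^{-9}$. The sum $\sum_j\|\E_{j-1}(Y_j-\hat Y_j)\|$ has mean at most $M^{-9}$, so it is at most $M^{-1}\leq\Lambda^2$ except with probability $M^{-8}$. Finally, (P1) applies to $\hat Y_j-\E_{j-1}\hat Y_j$ with $b=\sigma^2=\Lambda^2$. It bounds all partial sums by a constant times $\Lambda\sqrt L$ except with probability $M^{-8}$. A union bound over $i$ and the two sums completes the proof.
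\end{proof}

The next proposition gives a lower bound when $w>0$ and an upper bound when $w<0$.

\begin{proposition}\label{prop:main}
For every $\epsilon\in(0,1/4)$ there is $c_\epsilon>0$ with the following property. Assume that the nonzero eigenvalues of $P_1$ lie in $[1,1/\epsilon]$, that $R\,\E P_1^2\preceq\rho I$ with $0\leq\rho\leq1-2\epsilon$, and that the overlap is at most $\Lambda\leq c_\epsilon L^{-7/2}$. Put $\bar\rho=\rho+\epsilon$ and fix $w$ with $\epsilon\leq|w|\leq\bar\rho^{-1/2}$. With probability at least $1-M^{-2}$, for all $v_j\in\operatorname{range}P_j$,
\begin{equation}\label{eq:main}
\frac{w}{1-w\bar\rho}\Big\|\sum_{j=1}^Rv_j\Big\|^2\geq\sum_{j=1}^R\big((w-\epsilon)\|v_j\|^2-v_j^TP_j^+v_j\big).
\end{equation}
\end{proposition}
\begin{proof}
Set
\[
\Gamma=4/\epsilon,\qquad\gamma=\epsilon^4/64,\qquad\beta=\gamma\epsilon/\Gamma,\qquad K=\Gamma+5L/\beta,\qquad a=\bar\rho/R .
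\]
Since $K=O_\epsilon(L)$ and $R\geq\Lambda^{-2}$, a small enough $c_\epsilon$ ensures that $M$ is large, that Lemma~\ref{lem:avg} applies, and that
\begin{equation}\label{eq:small}
\zeta\leq\epsilon^6/(4K^3),\qquad R\geq K^2/\gamma^2 .
\end{equation}
Let $\Delta=\E P_1$ and $\Delta_2=\E P_1^2$, so that $\E\Pi_1\preceq\Delta\preceq\Delta_2\preceq\rho I/R$. Put $D=\Delta+\gamma I/R\preceq aI$ and define symmetric matrices by
\begin{equation}\label{eq:rec}
G_0=wI,\qquad G_j=G_{j-1}-G_{j-1}(P_j-D)G_{j-1}.
\end{equation}
Define numbers $b_j$ by $1/b_j=w^{-2}-\epsilon/2-j(\rho+\epsilon/4)/R$. They increase with $j$ and satisfy $\epsilon^2\leq w^2\leq b_j\leq\Gamma$ for $0\le j\le R$. We claim that, with probability at least $1-M^{-2}$, for all $0\leq j<i\leq R$,
\begin{equation}\label{eq:inv}
-KI\preceq G_j\preceq\Gamma I,\qquad\Pi_iG_j\Pi_i\succeq(w-\epsilon/2)\Pi_i,\qquad\Pi_iG_j^2\Pi_i\preceq b_j\Pi_i .
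\end{equation}

\emph{Step 1: the good event.} Let $A_j=G_{j-1}$ if $\|G_{j-1}\|\leq K$, and $A_j=0$ otherwise. Put
\[
N_j=-A_j^2(P_j-\Delta)A_j-A_j(P_j-\Delta)A_j^2+(1+\gamma)b_{j-1}A_j(P_j^2-\Delta_2)A_j .
\]
Apply Lemma~\ref{lem:avg} twice with $X_j=\epsilon P_j$ and once with $X_j=\epsilon^2P_j^2$, after scaling the predictable factors to norm at most one. By~\eqref{eq:small}, we obtain for all $t<i$ that
\begin{align}
\Big\|\sum_{j\leq t}\Pi_iA_j(P_j-\Delta)A_j\Pi_i\Big\|&\leq K^2\zeta/\epsilon\leq\epsilon/2,\label{eq:e1}\\
\Big\|\sum_{j\leq t}b_j^{-1}\Pi_iN_j\Pi_i\Big\|&\leq2K^3\zeta/\epsilon^3\leq\epsilon^3/2.\label{eq:e2}
\end{align}
Let $W_j=A_jP_jA_j$ if this matrix has norm at most $\Gamma/\epsilon$, and $W_j=0$ otherwise. Then $0\preceq\beta W_j\preceq\gamma I$, so
\[
\log\E_{j-1}e^{\beta W_j}\preceq\E_{j-1}e^{\beta W_j}-I\preceq(1+\gamma)\beta A_j\Delta A_j\preceq\beta A_jDA_j .
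\]
By (P2), except with probability $M^{-4}$,
\begin{equation}\label{eq:e3}
\sum_{j\leq t}(W_j-A_jDA_j)\preceq(5L/\beta)I\quad\text{for all $t$.}
\end{equation}
The total failure probability is at most $18M^{-7}+M^{-4}\leq M^{-2}$. From now on we assume \eqref{eq:e1}--\eqref{eq:e3}.

\emph{Step 2: proof of~\eqref{eq:inv}.} The case $j=0$ is clear. Assume the claim for all indices below $j$. For $t\leq j$ we then have $A_t=G_{t-1}$. Also $W_t=A_tP_tA_t$, because $\|A_tP_tA_t\|\leq\|\Pi_tA_t^2\Pi_t\|/\epsilon\leq\Gamma/\epsilon$. Summing~\eqref{eq:rec} and using~\eqref{eq:e3} gives $G_j\succeq-KI$. Summing~\eqref{eq:rec} and using~\eqref{eq:e1} and $D\succeq\Delta$ gives the second inequality of~\eqref{eq:inv}.

For the upper bound on $G_j$, note that $G_t\preceq G_{t-1}+aG_{t-1}^2$ and that $y+ay^2\leq0$ for $y\in[-K,0]$. It follows successively that $G_t\preceq(|w|^{-1}-ta)^{-1}I$ for $t\leq j$. Since $\epsilon\leq\bar\rho\leq1-\epsilon$, we have $|w|^{-1}-ta\geq\sqrt{\bar\rho}-\bar\rho\geq\epsilon/4$. Hence $G_j\preceq\Gamma I$.

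For the third inequality, write $G=G_{t-1}$ and $P=P_t$ with $t\leq j$. Squaring~\eqref{eq:rec} yields
\[
G_t^2=G^2-G^2(P-\Delta)G-G(P-\Delta)G^2+\frac{2\gamma}RG^3+G(P-D)G^2(P-D)G .
\]
By the induction hypothesis, $G^3\preceq\Gamma G^2$ and
\[
(P-D)G^2(P-D)\preceq(1+\gamma)PG^2P+\frac2\gamma DG^2D\preceq(1+\gamma)b_{t-1}P^2+\frac{2K^2}{\gamma R^2}I .
\]
Therefore $G_t^2\preceq(1+c_t/R)G^2+N_t$, where
\[
c_t=(1+\gamma)\rho b_{t-1}+2\gamma\Gamma+\frac{2K^2}{\gamma R}\leq\rho b_{t-1}+4\gamma\Gamma\leq(\rho+\epsilon/4)b_{t-1}.
\]
As $b_{t-1}/b_t=1-(\rho+\epsilon/4)b_{t-1}/R$, this gives $G_t^2/b_t\preceq G_{t-1}^2/b_{t-1}+N_t/b_t$. We sum over $t\leq j$ and use~\eqref{eq:e2} and $w^2/b_0\leq1-\epsilon^3/2$. The result is $\Pi_iG_j^2\Pi_i\preceq b_j\Pi_i$, which closes the induction.

\emph{Step 3: proof of~\eqref{eq:main}.} Given the $v_j$, define vectors backwards by
\[
r_R=0,\qquad h_j=G_{j-1}r_j,\qquad r_{j-1}=r_j+v_j+ah_j .
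\]
Abbreviate $G=G_{j-1}$, $h=h_j$ and $v=v_j$. By~\eqref{eq:rec},
\begin{align*}
r_{j-1}^TG_{j-1}r_{j-1}-r_j^TG_jr_j={}&(h^TP_jh+2h^Tv)+v^TGv\\
&+(2a\|h\|^2-h^TDh)+(2ah^TGv+a^2h^TGh).
\end{align*}
The four groups are bounded below, in order, by
\[
-v^TP_j^+v,\quad\Big(w-\frac\epsilon2\Big)\|v\|^2,\quad\Big(a+\frac\epsilon{2R}\Big)\|h\|^2,\quad-\frac\epsilon2\|v\|^2-\frac{3K^2}{\epsilon R^2}\|h\|^2 .
\]
By~\eqref{eq:small}, their sum is at least $(w-\epsilon)\|v\|^2-v^TP_j^+v+a\|h\|^2$. Put $s=a\sum_jh_j$. Then $r_0=\sum_jv_j+s$ and $a\sum_j\|h_j\|^2\geq\|s\|^2/\bar\rho$. After summation over $j$, we find that the right-hand side of~\eqref{eq:main} is at most
\[
w\Big\|\sum_jv_j+s\Big\|^2-\frac{\|s\|^2}{\bar\rho}.
\]
Since $w\bar\rho<1$, this is a concave quadratic function of $s$. Its maximum is the left-hand side of~\eqref{eq:main}.
\end{proof}

When $P_j=\Pi_j$, the two choices $w=\pm\bar\rho^{-1/2}$ give, with probability at least $1-2M^{-2}$,
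\begin{equation}\label{eq:edges}
\big((1-\sqrt{\bar\rho})^2-\epsilon\big)\sum_j\|v_j\|^2\leq\Big\|\sum_jv_j\Big\|^2\leq\big((1+\sqrt{\bar\rho})^2+2\epsilon\big)\sum_j\|v_j\|^2 .
\end{equation}

\subsection{Tangent spaces of rank-one tensors}
Fix a pattern $\Omega$ and positive weights $\omega\in\reals^\Omega$. For a rank-one tensor $\T$ without zero entries, let $\Pi(\T)$ be the orthogonal projector onto
\[
\mathcal S(\T)=\Diag(\sqrt\omega)\Diag(\po\T)\Lsp .
\]
The diagonal entries $\ell_x(\T)=\Pi(\T)_{xx}$ are the \emph{leverage scores} of the weighted rank-one problem. Rescaling $\T$ changes none of these objects.

A random rank-one tensor $u^{(1)}\circ\dots\circ u^{(k)}$ is \emph{sign-symmetric} if the entries of the $u^{(i)}$ are nonzero and their signs are independent, uniform, and independent of their absolute values. Let $s(x)$ be the sign of $\T_x$, and let $\Pi_0$ be the projector that belongs to the tensor of absolute values. Then $\Pi(\T)=\Diag(s)\Pi_0\Diag(s)$. The variables $s(x)$ are orthonormal, so
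\begin{equation}\label{eq:mean}
\E\,\Pi(\T)=\Diag\big((\E\ell_x(\T))_{x\in\Omega}\big).
\end{equation}
The following lemma is the point at which $k\geq3$ is needed.

\begin{lemma}\label{lem:overlap}
Let $\T_1,\dots,\T_R$ be i.i.d.\ and sign-symmetric, with $2\le R\le M$. Assume that $\ell_x(\T_1)\leq\mu/R$ almost surely for all $x\in\Omega$, where $\mu\geq1$. Then the projectors $\Pi(\T_j)$ have overlap at most $C_kL^k\sqrt{\mu\,c(\Omega)/R}$, where $C_k$ depends only on $k$.
\end{lemma}
\begin{proof}
Condition on all absolute values. The first two subspaces have orthonormal bases $V=\Diag(s)F$ and $V'=\Diag(s')F'$. The matrices $F,F'$ are fixed, and their rows $f_x,f_x'$ have squared norms at most $\mu/R$. Let $\|A\|\leq1$ and $H=AV'$. Row $x$ of $H$ is $h_x=\sum_yA_{xy}s'(y)f'_y$. Hence $\E\|h_x\|^2\leq\mu/R$, and (P4) gives
\begin{equation}\label{eq:rows}
\E\|h_x\|^t\leq t^{kt/2}(\mu/R)^{t/2}.
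\end{equation}

Now condition on $s'$ as well. We have $V^TH=\sum_xs(x)f_xh_x^T$, and $s(x)$ is a product of one sign from each mode. Applying (P3) to each mode in turn gives, for even $t$,
\[
\E\|V^TH\|^t\leq t^{kt/2}\sum_{J\subset\irange k}\|F_J^TH_{J^c}\|_t^t .
\]
Here $F_J$ has rows $f_x\otimes\mathbf e_{x_J}$ and $H_{J^c}$ has rows $h_x\otimes\mathbf e_{x_{J^c}}$ for $x\in\Omega$, and $x_J$ is the restriction of $x$ to the modes in $J$.

The matrix $F_J^TF_J$ is block diagonal, with blocks $\sum_{x:\,x_J=y}f_xf_x^T$. Thus $\|F_J\|\leq1$ for every $J$, and $\|F_J\|^2\leq c(\Omega)\max_x\|f_x\|^2$ if $|J|\geq2$. The same bounds hold for $H_{J^c}$ in terms of the $h_x$. Since $k\geq3$, one of $J$ and $J^c$ has at least two elements. Each product $F_J^TH_{J^c}$ has rank at most $M$. Averaging over $s'$ with~\eqref{eq:rows}, we obtain
\[
\E\|V^TAV'\|^t\leq2^kM(M+1)\,t^{kt}\big(\mu\,c(\Omega)/R\big)^{t/2}.
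\]
Take the smallest even $t\geq12L+k+1$. By Markov's inequality, $\|V^TAV'\|$ exceeds $et^k\sqrt{\mu\,c(\Omega)/R}$ with probability at most $M^{-10}$.
\end{proof}

Combining the two subsections gives the following bound for a deterministic pattern.

\begin{theorem}\label{thm:cond}
For $k\geq3$ and $\epsilon\in(0,1)$ there is $C=C(k,\epsilon)$ with the following property. Let $\T_1,\dots,\T_R$ be i.i.d.\ and sign-symmetric. Assume that, for all $x\in\Omega$,
\[
R\,\E\ell_x(\T_1)\leq\rho\leq1-\epsilon,\qquad R\,\ell_x(\T_1)\leq\mu\quad\text{almost surely},
\]
where $\mu\geq1$. If $R\geq C\mu\,c(\Omega)\log^{2k+7}M$, then with probability at least $1-2M^{-2}$,
\[
1-\sqrt\rho-\epsilon\leq\frac{\|v_1+\dots+v_R\|}{(\|v_1\|^2+\dots+\|v_R\|^2)^{1/2}}\leq1+\sqrt\rho+\epsilon
\]
for all $v_j\in\mathcal S(\T_j)$ that are not all zero.
\end{theorem}
\begin{proof}
By~\eqref{eq:mean}, $R\,\E\Pi(\T_1)\preceq\rho I$. Taking traces shows that $R<M$. For large $C$, Lemma~\ref{lem:overlap} gives the overlap required by Proposition~\ref{prop:main} with $\epsilon^2/16$ in place of $\epsilon$. The claim follows by taking square roots in~\eqref{eq:edges}.
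\end{proof}

\section{Identifiability analysis}\label{sec:ident}
Injectivity of the differential of $\Psi_R$ does not depend on the weights $\omega$, so we are free to choose them. The following lemma uses the argument of~\cite{barthe,forster} to turn disjoint bases into small leverage scores.

\begin{lemma}\label{lem:weights}
Let $\Omega$ be the union of $\tau$ disjoint bases, and let $\eta>0$. There are positive weights such that $\ell_x(\T)\leq(1+\eta)/\tau$ for all $x\in\Omega$ and all rank-one tensors $\T$ with entries $\pm1$.
\end{lemma}
\begin{proof}
Let $b_x\in\reals^q$ be the rows of a matrix whose columns form a basis of $\Lsp$. For $\theta\in\reals^\Omega$, put
\[
\phi(\theta)=\frac1\tau\sum_x\theta_x-\log\det\Big(\sum_xe^{\theta_x}b_xb_x^T\Big).
\]
For each of the $\tau$ bases $S$, the determinant is at least a positive constant times $\exp(\sum_{x\in S}\theta_x)$. Averaging the logarithms shows that $\phi$ is bounded above. Hence $\phi(\theta)-(\eta/\tau)\sqrt{1+\|\theta\|^2}$ has a maximizer, and there $\|\nabla\phi\|\leq\eta/\tau$. For the weights $\omega_x=e^{\theta_x}$, we have $\partial\phi/\partial\theta_x=1/\tau-\ell_x(\T)$.
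\end{proof}

For uniqueness we use~\cite[Theorem~1.5]{mm}, which we state in affine form. Let $X\subset\mathbb C^M$ be an irreducible closed cone of dimension $q$ that spans $\mathbb C^M$, and assume that the Gauss map of its projectivization is generically finite. If the sums of $R+1$ points of $X$ form a set of dimension $(R+1)q$, then a generic sum of $R$ points of $X$ has only one such representation, up to order.

\begin{theorem}\label{thm:pack}
For $k\geq3$ and $\epsilon\in(0,1)$ there is $C=C(k,\epsilon)$ such that the following holds for every pattern $\Omega$ with $M\ge2$ entries and packing number $\tau$.
\begin{itemize}
\item[(i)] If $\Omega$ is finitely determining at rank $R$, then $R\leq\tau$. If it is uniquely determining at a rank $R\geq2$, then also
\begin{equation}\label{eq:uniq}
\text{$B$ has rank $q$ over $\mathbb F_2$, and $\Omega$ is connected.}
\end{equation}
\item[(ii)] Assume that $\tau\geq C\,c(\Omega)\log^{2k+7}M$ and $R\leq(1-\epsilon)\tau$. Then $\Omega$ is finitely determining at rank $R$. If~\eqref{eq:uniq} holds, it is uniquely determining at rank $R$.
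\end{itemize}
\end{theorem}
\begin{proof}
The map $\Psi_R$ is polynomial on an irreducible variety of dimension $Rq$. If its differential is injective at one smooth point, then its generic complex fibers are finite. Otherwise, by the constant rank theorem, its generic real fibers have positive dimension. Thus finite determination is equivalent to injectivity at some tuple of terms without zero entries.

(i) At such a tuple, injectivity gives a nonzero minor of order $Rq$ in a matrix with $R$ column blocks, the $j$th of which spans $\Diag(\po\T_j)\Lsp$. Some term of the Laplace expansion along these blocks is nonzero. It partitions the rows of the minor into $R$ bases, so $R\leq\tau$.

Now take terms whose entries are nonzero and pairwise different at every position. If the rank of $B$ over $\mathbb F_2$ is below $q$, there is a rank-one sign tensor that equals $1$ on $\Omega$ but not everywhere. Multiplying $\T_1$ by it entrywise gives another decomposition with the same observations.

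Suppose next that the rank over $\mathbb F_2$ is $q$ and that $\rk S+\rk(\Omega\setminus S)=q$ for a nonempty proper subset $S$. Ranks over $\mathbb F_2$ do not exceed real ranks, so the same equality holds over $\mathbb F_2$. Multiplication by the indicator of $S$ therefore preserves the column space of $B$ over both fields. Apply this to the logarithms of the absolute values, and to the signs, of the entrywise quotient $\T_2/\T_1$. We obtain a rank-one tensor $\Z$ without zero entries that equals $\T_2/\T_1$ on $S$ and $1$ on $\Omega\setminus S$. Replace $\T_1,\T_2$ by the entrywise product $\T_1\Z$ and quotient $\T_2/\Z$. This exchanges the two terms on $S$ and fixes them on $\Omega\setminus S$. It preserves the observations and is not a permutation of the terms.

(ii) Let $\Omega'$ be the union of $\tau$ disjoint bases, and choose weights on it by Lemma~\ref{lem:weights} with $\eta=\epsilon/4$. Take $R_0=\lfloor(1-\epsilon/2)\tau\rfloor$ terms whose factors have independent uniform entries $\pm1$. Then $R_0\ell_x\leq1-\epsilon/4$. Theorem~\ref{thm:cond} applies to $\Omega'$ with $\mu=1$, $\rho=1-\epsilon/4$ and accuracy $\epsilon/16$. Its lower bound is positive, since $1-\sqrt\rho\geq\epsilon/8$. So for some choice of signs, the $R_0$ sampled tangent spaces, each of dimension $q$, form a direct sum. The differential is then injective at every rank up to $R_0$, and $R+1\leq R_0$ when $C$ is large. This proves finite determination.

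Assume~\eqref{eq:uniq}, and let $X$ be the closure of the set of observed parts of complex rank-one tensors. It is an irreducible cone of dimension $q$. It spans $\mathbb C^\Omega$ because its coordinates are distinct monomials. We have just shown that its sums of $R+1$ points have dimension $(R+1)q$. The tangent space at a generic $y\in X$ is $\Diag(y)\Lsp_{\mathbb C}$, where $\Lsp_{\mathbb C}$ is the complexification of $\Lsp$. If two such points $y,y'$ have the same tangent space, then $\Diag(y'/y)$ preserves $\Lsp_{\mathbb C}$. So do the indicators of the level sets of $y'/y$, because they are polynomials in $y'/y$. Connectedness forces $y'/y$ to be constant, and the Gauss map is generically injective.

By the theorem of Massarenti and Mella, the observations of a generic tuple determine the vectors $\po\T_j$ up to order. This includes generic real tuples, since real tuples are Zariski dense. Finally, let $\T'$ be a real rank-one tensor with $\po\T'=\po\T_j$. Every slice meets $\Omega$ because $\rk\Omega=q$, so $\T'$ has no zero entry. The quotient $\T'/\T_j$ has rank one and equals $1$ on $\Omega$. Rank $q$ over $\reals$ forces all its absolute values to be $1$, and rank $q$ over $\mathbb F_2$ forces all its signs to be positive. Hence $\T'=\T_j$.
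\end{proof}

The codegree assumption cannot be dropped. The full $n\times n\times1$ grid has codegree $n$. Its bases are the spanning trees of the complete bipartite graph, so $\tau\geq\lfloor n/2\rfloor$. Yet the terms of a matrix of rank two are never finitely determined.

\section{Convergence analysis}\label{sec:conv}
In this section $m_1=\dots=m_k=n$ and $\omega=1$. Each entry belongs to $\Omega$ independently with probability $p$. The target is
\[
\T^\star=\sum_{j=1}^R\T_j,\qquad\T_j=\sigma_j\,u_j^{(1)}\circ\dots\circ u_j^{(k)},
\]
where the $u_j^{(i)}$ are independent uniform unit vectors, independent of $\Omega$, and the $\sigma_j\neq0$ are arbitrary. We let $n\to\infty$ and assume that
\begin{equation}\label{eq:regime}
\frac{R}{\log^{3k+7}n}\to\infty,\qquad\frac{Rq}{pn^k}\to\rho\in(0,1).
\end{equation}
Then $d=pn^{k-1}$, the mean number of samples in a slice, is of the same order as $R$. Limits of random quantities are in probability, and $C$ denotes constants that depend only on $k$ and $\rho$.

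Let $E_j\in\reals^{n^k\times q}$ be an orthonormal basis of the full tangent space at $\T_j$. Call the term $\T_j$ \emph{regular} if
\begin{equation}\label{eq:regular}
\max_i\|u_j^{(i)}\|_\infty^2\leq\frac{C\log n}n,\qquad\big\|p^{-1}(\po E_j)^T\po E_j-I\big\|\leq\frac1{\log n}.
\end{equation}
Write $\Pi_j=\Pi(\T_j)$ and $t_j=\po\T_j/\|\po\T_j\|$. The first lemma places this model in the setting of Section~\ref{sec:cond}.

\begin{lemma}\label{lem:uniform}
With probability tending to one, $\Omega$ has the following properties. Given $\Omega$, all terms are regular with probability $1-o(1)$. Conditioned also on this event, the normalized terms are i.i.d.\ and sign-symmetric, the $\Pi_j$ have overlap $o(\log^{-7/2}M)$, and
\[
\|R\,\E\Pi_1-\rho I\|=o(1),\qquad\|R\,\E\,t_1t_1^T\|=o(1).
\]
\end{lemma}
\begin{proof}
For large $C$, the first condition in~\eqref{eq:regular} fails with probability at most $n^{-5k}$. When it holds, row $x$ of $E_j$ has squared norm at most
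\[
\sum_i\prod_{l\neq i}u_j^{(l)}(x_l)^2\leq k(C\log n/n)^{k-1}.
\]
The matrix Chernoff inequality~\cite{tropp12} then shows that the second condition fails with probability at most $2q\exp(-d/(C\log^{k+1}n))\leq n^{-5k}$. By Markov's inequality, for all patterns outside a set of probability $o(1)$, a term is irregular with conditional probability at most $n^{-3k}$. Regularity concerns one term at a time and is invariant under sign changes. Conditioning on it therefore preserves independence and sign symmetry.

Before conditioning, invariance under signs and permutations gives $\E E_1E_1^T=qn^{-k}I$, and the normalized tensor $\T_1/\sigma_1$ has second moment matrix $n^{-k}I$. Conditioning changes both matrices by $O(n^{-3k})$ in norm. For a regular term, $\Pi_1$ lies between $1-o(1)$ and $1+o(1)$ times $p^{-1}\po E_1(\po E_1)^T$, and $\|\po\T_1\|^2=(1+o(1))p\sigma_1^2$. The two estimates on the means follow from~\eqref{eq:regime} and $q\to\infty$. We also get $R\ell_x\leq C\log^{k-1}n$.

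Scalar Chernoff bounds give $M=(1+o(1))pn^k$ and $c(\Omega)\leq C(R/n+\log n)$. By Lemma~\ref{lem:overlap}, the overlap $\Lambda$ satisfies
\[
\Lambda^2\log^7M\leq C\log^{3k+6}n\,\Big(\frac1n+\frac{\log n}R\Big)\to0 .
\]
\end{proof}

In the proofs below we condition as in Lemma~\ref{lem:uniform} whenever the $\Pi_j$ are used. This does not affect limits in probability. Let $V_j$ be an orthonormal basis of $\mathcal S(\T_j)$, and let $\Gr=[V_1,\dots,V_R]^T[V_1,\dots,V_R]$. The next lemma shows that the bounds~\eqref{eq:edges} are attained.

\begin{lemma}\label{lem:mp}
The extreme eigenvalues of $\Gr$ converge to $(1\pm\sqrt\rho)^2$. Its empirical spectral distribution converges to $\nu_\rho$. So does its spectral measure at any, possibly random, unit vector supported in the last block.
\end{lemma}
\begin{proof}
By~\eqref{eq:edges}, the spectrum lies within $o(1)$ of the support of $\nu_\rho$. It remains to identify the limiting measures. Fix $w\in(0,1/3]$, put $\Delta=\E\Pi_1$, and now define
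\[
G_j=\Big(w^{-1}I-j\Delta+\frac1{1-w}\sum_{l\leq j}\Pi_l\Big)^{-1},\qquad\eta=\max_{j<i\leq R}\|V_i^TG_jV_i-wI\| .
\]
For large $n$ we have $R\Delta\preceq I$, so $0\preceq G_j\preceq I/2$. Write $G=G_{j-1}$ and $F_j=((1-w)I+V_j^TGV_j)^{-1}$. Then $\|F_j\|\leq3/2$ and $\|F_j-I\|\leq3\eta/2$. By the Woodbury identity,
\[
G_j=\tilde G+\tilde G\Delta\tilde G+O(R^{-2}),\qquad\tilde G=G-GV_jF_jV_j^TG .
\]
By~\eqref{eq:overlap}, with probability $1-o(1)$ we have $\|V_j^TG_{j-1}V_i\|\leq\Lambda$ for all $j<i$. Then $\tilde GV_i=GV_i+O(\Lambda)$, and
\[
V_i^T(G_j-G)V_i=-V_i^TG(\Pi_j-\Delta)GV_i-V_i^TGV_j(F_j-I)V_j^TGV_i+O(\Lambda/R).
\]
Sum over $j\leq t<i$. By Lemma~\ref{lem:avg}, the first sum is $o(1)$, uniformly in $t$ and $i$. The second sum has norm at most
\[
\frac{3\eta}2\Big\|\sum_{j\le t}V_i^TG_{j-1}\Pi_jG_{j-1}V_i\Big\|\leq\frac{3\eta}2\Big(\frac14+o(1)\Big).
\]
Thus $\eta\leq\eta/2+o(1)$, and $\eta\to0$.

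Put $y=(1-w)(1/w-\rho)=-z(w)$ and $S=\sum_{l<R}\Pi_l$. Then $G_{R-1}=(1-w)(S+yI)^{-1}+o(1)$. By the Schur complement formula, the last diagonal block of $(\Gr+yI)^{-1}$ is
\[
y^{-1}\big(I+V_R^T(S+yI)^{-1}V_R\big)^{-1}=\frac{1-w}yI+o(1).
\]
So the last diagonal block of $\Gr(\Gr+yI)^{-1}$ is $wI+o(1)$ in operator norm. The diagonal blocks are bounded and have exchangeable traces, so the normalized trace also tends to $w$. By (P5), the Stieltjes transforms of both measures converge to that of $\nu_\rho$ on a negative half-line. This determines their limits.
\end{proof}

We can now describe the sampled Jacobian and the preconditioned Hessian. Put
\[
\lambda_-=(1-\sqrt\rho)^2,\qquad\lambda_+=k\Big(1+\frac\rho{k-1}\Big).
\]
The value $\lambda_+$ is the position of the outlier in a spiked covariance model with spike $k$~\cite{baik}. The spike arises because~\eqref{eq:metric} lets each of the $k$ modes correct the size of a term separately.

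\begin{theorem}\label{thm:spec}
Assume the model of this section and~\eqref{eq:regime}.
\begin{itemize}
\item[(i)] The extreme singular values of $J=p^{-1/2}[\po E_1,\dots,\po E_R]$ converge to $1\pm\sqrt\rho$. The empirical spectral distribution of $J^TJ$ converges to $\nu_\rho$.
\item[(ii)] Let $U^\star$ be any tuple of factor matrices whose terms are the $\T_j$. Assume that $p\to0$ and
\[
0\le\delta=o\Big(\min_{i,j}\prod_{l\neq i}\|U^{\star(l)}_{:,j}\|^2\Big).
\]
With probability tending to one, the kernel of the Hessian of~\eqref{eq:f} at $U^\star$ consists of the $(k-1)R$ rescaling directions. In the metric~\eqref{eq:metric}, its smallest positive eigenvalue converges to $\lambda_-$ and its largest eigenvalue converges to $\lambda_+$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By~\eqref{eq:regular}, $J$ equals $[V_1,\dots,V_R]$ times a block diagonal matrix with singular values $1+o(1)$. Apply Lemma~\ref{lem:mp}.

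(ii) We first simplify the metric. The normalized columns $a_j$ of $K_i$ are, up to sign, i.i.d.\ unit vectors with $R\,\E a_1a_1^T=Rn^{1-k}I=o(1)I$. Let $\|A\|\le1$. Given $a_1$ and the absolute values in $a_2$, the variable $a_1^TAa_2$ is a polynomial in signs with second moment at most $\|a_2\|_\infty^2$. This is at most $(C\log n/n)^{k-1}$ except with probability $n^{-20k}$. By (P4), the projectors $a_ja_j^T$ have overlap at most $\max(R^{-1/2},n^{-1/2})$. So~\eqref{eq:edges}, with $\epsilon$ arbitrarily small, shows that the Gram matrix of the $a_j$ is $I+o(1)$. By the assumption on $\delta$, we may replace $K_i^TK_i+\delta I$ by the diagonal of $K_i^TK_i$, at the cost of a factor $1+o(1)$ in the metric.

A direction $\xi$ changes the term $\T_j$ by a tangent vector $\Z_j=\Z_j^\parallel+\Z_j^\perp$, where $\Z_j^\parallel$ is its projection onto $\T_j$. The kernel of $\xi\mapsto(\Z_j)_j$ consists of the rescaling directions. In the diagonal metric, the smallest squared norm of a direction that induces $(\Z_j)_j$ is
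\[
\sum_j\big(\fro{\Z_j^\perp}^2+\tfrac1k\fro{\Z_j^\parallel}^2\big),
\]
because it is optimal to share $\Z_j^\parallel$ equally among the modes. Put $v_j=p^{-1/2}\po\Z_j$, and let $v_j^\perp$ be its component orthogonal to $t_j$. By~\eqref{eq:regular}, the last display is $1+o(1)$ times
\[
Q(v)=\frac1k\sum_j\big(\|v_j\|^2+(k-1)\|v_j^\perp\|^2\big).
\]
The residual vanishes at $U^\star$, so the Hessian is the form $\|\sum_jv_j\|^2$. It remains to find the extreme values of $\|\sum_jv_j\|^2/Q(v)$.

We have $Q(v)\leq\sum_j\|v_j\|^2$, so the minimum is at least $\lambda_--o(1)$ by Lemma~\ref{lem:mp}. This also identifies the kernel. Equality $Q(v)=\sum_j\|v_j\|^2$ holds on a subspace of codimension $R=o(Rq)$. For every $\epsilon>0$, a positive fraction of the eigenvalues of $\Gr$ lies below $\lambda_-+\epsilon$, and the span of their eigenvectors meets this subspace. Hence the minimum converges to $\lambda_-$.

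To bound the maximum from above, fix a small $\epsilon>0$ and put $P_j=\Pi_j+(1/\epsilon-1)t_jt_j^T$. Lemma~\ref{lem:uniform} gives $R\,\E P_1^2\preceq(\rho+o(1))I$. Also $v_j^TP_j^+v_j\leq\|v_j^\perp\|^2+\epsilon\|v_j\|^2$. Proposition~\ref{prop:main} with $w=-1/(k-1)$ yields
\[
\Big\|\sum_jv_j\Big\|^2\leq\Big(1+\frac{\rho+2\epsilon}{k-1}\Big)\sum_j\big((1+2k\epsilon)\|v_j\|^2+(k-1)\|v_j^\perp\|^2\big)\leq(\lambda_++C\epsilon)Q(v).
\]

For the matching lower bound, fix $z\in((1+\sqrt\rho)^2,\lambda_+)$. Since $\lambda_+=z(-1/(k-1))$, we have $z=z(-w)$ for some $w\in(1/(k-1),\rho^{-1/2})$. Let $e$ be the unit vector in the last block that represents $t_R$. If the maximum were at most $z$, then $\Gr\preceq z(I-(1-1/k)ee^T)$. With probability tending to one, $zI-\Gr$ is positive definite, and this inequality implies
\[
(1-1/k)\,z\,e^T(zI-\Gr)^{-1}e\leq1 .
\]
By Lemma~\ref{lem:mp} and (P5), the left-hand side tends to $(1-1/k)(1+w)>1$. So the maximum exceeds $z$ with probability tending to one.
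\end{proof}

The theorem gives the following convergence and identifiability result.

\begin{corollary}\label{cor:rate}
Under~\eqref{eq:regime}, the pattern $\Omega$ is uniquely determining at rank $R$ with probability tending to one. Under the additional assumptions of Theorem~\ref{thm:spec}(ii), put
\[
s=\frac2{\lambda_++\lambda_-},\qquad\theta=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-},
\]
and fix $\theta'\in(\theta,1)$. With probability tending to one, $U^\star$ has a neighborhood from which the iteration $U_{t+1}=U_t-s\,\mathrm{grad}f(U_t)$ in the metric~\eqref{eq:metric} converges to an exact decomposition of $\T^\star$, with $f(U_t)\leq(\theta')^{2t}f(U_0)$. No constant stepsize gives the linearized iteration a limiting factor smaller than $\theta$.
\end{corollary}
\begin{proof}
Choose $\epsilon>0$ with $(1+\epsilon)\rho<1$. Theorem~\ref{thm:spec}(i) at rank $\lceil(1+\epsilon)R\rceil$ and Theorem~\ref{thm:pack}(i) give $\tau(\Omega)\geq(1+\epsilon)R$. By~\cite[Theorem~1.1]{ht}, $(1+o(1))n\log n$ uniformly random entries, and hence also $\Omega$, determine a generic real tensor of rank two with probability tending to one. Such a tensor has a unique decomposition, so Theorem~\ref{thm:pack}(i) gives~\eqref{eq:uniq}. Theorem~\ref{thm:pack}(ii) now applies, by the bound on $c(\Omega)$ in the proof of Lemma~\ref{lem:uniform}.

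For the iteration, fix an instance on which the eigenvalues in Theorem~\ref{thm:spec}(ii) are close enough to their limits. Put $r(U)=p^{-1/2}\po(\llbracket U^{(1)},\dots,U^{(k)}\rrbracket-\T^\star)$. Near $U^\star$ this map has constant rank $Rq$. Hence $r(U)$ is within $O(\|r(U)\|^2)$ of the range $\mathcal R$ of $\mathrm Dr(U^\star)$. One step gives
\[
r(U_{t+1})=\big(I-s\,\mathrm Dr(U_t)\,\mathrm Dr(U_t)^*\big)r(U_t)+O(\|r(U_t)\|^2),
\]
where the adjoint is taken in the metric $g$. At $U^\star$, the eigenvalues of $\mathrm Dr\,\mathrm Dr^*$ on $\mathcal R$ are the positive eigenvalues of the Hessian. Therefore $\|r(U_{t+1})\|\leq\theta'\|r(U_t)\|$ in some neighborhood of $U^\star$. The steps have length $O(\|r(U_t)\|)$, so iterates from a smaller neighborhood stay in this one and converge to a zero of $r$. Since $\Psi_R$ is locally injective, the limit has the terms $\T_j$. Finally, $\max(|1-s\lambda_-|,|1-s\lambda_+|)\geq\theta$ for every $s$.
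\end{proof}

For example, for $k=3$ and four samples per parameter, the limiting condition number is $\lambda_+/\lambda_-=13.5$ and $\theta=25/29$. These values do not depend on the weights $\sigma_j$. If instead $Rq/(pn^k)$ has a limit above one, then $M<Rq$ with probability tending to one, and no method can determine the terms.

\section{Conclusion}\label{sec:concl}
For tensors of order at least three and patterns of small codegree, generic completion at large rank reduces to completion at rank one. Disjoint rank-one bases give the identifiability threshold up to a factor $1+o(1)$. For terms with random signs, rank-one leverage scores bound the condition number. Under sparse uniform sampling of isotropic terms, the averaged metric of~\cite{dong} leaves a condition number that depends only on the order and on the oversampling ratio, and that is finite for every ratio above one.

Three questions remain open. The first is whether the logarithmic factor in Theorem~\ref{thm:pack} can be removed, which would extend the criterion to large constant ranks. The second is the size of the basin of attraction in Corollary~\ref{cor:rate}. The third is the convergence factor for correlated factors, which the random signs in Theorem~\ref{thm:cond} exclude.

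\end{document}
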